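# Weighted Voting with Nested Social Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Social Logic Programming of Buccafurri and Caminiti, an agent can require that a group of other agents of a given size exists, and can nest further requirements inside that group. We ask which weighted votes such cardinal conditions can decide, when their bounds may depend on the number of agents but their length may not. Over at most two atoms, nesting is redundant. Over three or more atoms, on communities where every mental state is held by at least a fixed positive fraction of the agents, a vote is expressible exactly when its largest or its smallest weight is shared by two states. The criterion extends to Boolean combinations of votes. In this setting we determine the nesting depth of every expressible vote up to absolute constants, and show that each level of nesting adds new votes. Without the assumption on the community, nesting adds no vote at all.

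## 1 Introduction

People often settle a question by weighing opinions. A guest compares the friends who want to go out with those who want to stay in, and ignores the undecided. An editor counts an enthusiastic report twice.

Social Logic Programming (SOLP) is a language for agents whose conclusions depend on the mental states of others (Buccafurri and Caminiti 2008). Its *social conditions* (SCs) count agents, but they have no weights and cannot compare two counts. They can, however, be nested. In this paper we determine which weighted decisions nesting makes possible. Two examples show what is at stake.

**Example 1.** A host wants a table of at most $h$ guests that includes at least $l$ speakers of each of the languages $\mathsf a,\mathsf b,\mathsf c$. This is an SC with three SCs nested in it. If such a table exists, counting languages gives
$$\#\{\text{bilingual guests}\}+2\cdot\#\{\text{trilingual guests}\}\ \ge\ 3l-h .$$
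A weight 2 has appeared, although the syntax has none.

**Example 2.** An agent wants to know whether at least as many of the others approve $\mathsf a$ as approve $\mathsf b$. If these are the only atoms, no conditions of bounded length can tell.

Now let the agents also have an opinion on an unrelated item $\mathsf c$, and let each of the eight mental states be held by at least 1% of them. Then conditions of bounded length answer the question exactly, ties included. Yet no such conditions tell whether the agents approve, on average, at least half of the three items.

Informally, a community is *diverse* if every mental state is held by at least a fixed fraction of its members. Our results concern SCs with cardinal selection conditions over a finite set $V$ of atoms, with length independent of the number of agents.

- If $|V|\le2$, every satisfiable SC is equivalent to a conjunction of at most nine unnested ones (Theorem 1).
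- If $|V|\ge3$, a Boolean combination of votes is expressible on diverse communities if and only if every hyperplane along which its answer changes has a repeated largest or smallest weight (Theorem 2).
- In the same setting, an expressible vote with normalized integer weights up to $H$ needs depth $(\log\log H)/|V|$, up to absolute multiplicative and additive constants. Every depth is needed by some vote (Theorem 3).
- A vote expressible on all communities is already expressed by one unnested SC or its negation (Theorem 4).

Section 2 gives the definitions and Section 3 treats communities with few states. Section 4 derives the obstructions, and Section 5 translates votes into SCs. Section 6 proves the main theorems and Section 7 applies them. Sections 8 and 9 discuss related and future work. Two technical proofs are deferred to Appendix A, which is followed by a list of symbols.

## 2 Syntax and Semantics of Social Conditions

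Fix a finite non-empty set $V$ of ground atoms. A *state* is a subset of $V$. We write $T$ for the set of states and $k=2^{|V|}$. Two states are *adjacent* if they differ in one atom. A *cube* is the set of states satisfying a conjunction of literals. Thus $T$, $\emptyset$, singletons and adjacent pairs are cubes, and cubes are closed under intersection.

We take the viewpoint of one agent. A social interpretation gives a state to each of the other $N$ agents, and the *profile* $x\in\mathbb N^T$ records how many are in each state. For any vector $x$, put $x(A)=\sum_{t\in A}x_t$ and $|x|=x(T)$. The number $|x|$ is the *size* of a profile. We write $\|\cdot\|$ for the maximum norm, $\mathbf 1_A$ for the indicator of $A$, $\mathbf 1=\mathbf 1_T$ and $e_t=\mathbf 1_{\{t\}}$.

**Definition 1.** An SC is an expression $s=[l,h]\{A,s_1,\dots,s_m\}$, where $l,h\in\mathbb N$, the *content* $A$ is a cube, and the $s_i$ are SCs. We write $x\models s$ if there is a profile $y\le x$, called a *witness*, such that

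- $y$ vanishes outside $A$ and $l\le|y|\le h$;
- $y\models s_i$ for every $i$.

If $m=0$, then $s$ is *simple* and has depth 0. Otherwise its depth is one more than the largest depth of an $s_i$. The *shape* of $s$ is its tree of contents, without the bounds.

This is Definition 8 of Buccafurri and Caminiti (2008) for cardinal selection conditions. We do not consider conditions that name individual agents. Truth is preserved when $x$ increases, so it does not matter whether $s_i$ is evaluated in the witness or in some subgroup of it. The simple SC $[l,l]\{A\}$ says $x(A)\ge l$.

Two syntactic restrictions of SOLP are harmless. First, the content $T$ can be written as *not* $\mathsf z$, for an atom $\mathsf z$ that no agent derives. Second, each upper bound can be lowered so that it exceeds neither $N$ nor the upper bounds above it. The result is equivalent on profiles of size $N$, and is either well-formed or identically false.

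**Remark.** The translation into aggregates in Definition 13 of that paper evaluates nested SCs in the whole community, so it does not agree with the semantics. With two other agents in states $\{\mathsf a\}$ and $\{\mathsf c\}$, the SC $[1,2]\{\mathsf c,[1,1]\{\mathsf a\}\}$ is false, but its translation is true. We follow the semantics and do not use the translation.

A *test* is a Boolean combination of SCs. In disjunctive normal form, it is a set of rule bodies for a common head.

**Definition 2.** A property $R$ of profiles is *expressible at depth $d$* on a set $\mathcal D$ of profiles if there is a constant $c$ with the following property. For every $N$, some test whose SCs have depth at most $d$ and at most $c$ nodes in total agrees with $R$ on the profiles of size $N$ in $\mathcal D$.

A profile is *$\varepsilon$-diverse* if $x_t\ge\varepsilon|x|$ for all $t$. We say that $R$ is *expressible on diverse communities* if, for every $\varepsilon>0$, it is expressible at some depth on the $\varepsilon$-diverse profiles. We add "at depth $d$" if $d$ suffices for every $\varepsilon$.

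The bounds may depend on $N$, as they do in SOLP programs that ask for a half or a third of the agents. Some limit on length is necessary, since otherwise a test could list the accepted profiles.

**Definition 3.** The *vote* with weights $u\in\mathbb Z^T$ is the property $u\cdot x\ge0$. It is *proper* if $u$ has both positive and negative entries. A vector is *tied* if its largest or its smallest entry occurs at least twice. For non-constant $u$, put
$$u^-=u-(\min u)\mathbf 1,\qquad u^+=(\max u)\mathbf 1-u .$$
The *height* $H(u)$ is $\max u-\min u$ divided by the greatest common divisor of the differences $u_t-u_{t'}$.

A threshold on the average weight is a vote, since the threshold can be subtracted from every weight. The height is the largest entry of the primitive integer vector proportional to $u^-$, and likewise for $u^+$.

**Definition 4.** A *linear property* $R$ is a Boolean combination of votes; it can also be evaluated on real vectors. A non-zero $u\in\mathbb Z^T$ is a *wall* of $R$ if some open set $O\subseteq\mathbb R^T_{>0}$ meets the hyperplane $u\cdot\xi=0$, and on $O$ the value of $R$ is non-constant and depends only on the sign of $u\cdot\xi$.

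Every wall is proportional to a vector occurring in $R$. Up to scaling, the only wall of a proper vote $u$ is $u$ itself.

## 3 Communities with Few Mental States

We begin with the case in which nesting can be removed.

**Theorem 1.** *Let $T'\subseteq T$ have at most four elements, and let $\mathcal C$ be the family of intersections of cubes with $T'$. On profiles supported in $T'$, every SC is either identically false or equivalent to a system $x(B)\ge g(B)$, $B\in\mathcal C$. In particular, if $|V|\le2$, every satisfiable SC is equivalent to a conjunction of at most nine simple SCs.*

*Proof.* We use induction on $s=[l,h]\{A,s_1,\dots,s_m\}$, with all vectors indexed by $T'$. Let $Y$ be the set of possible witnesses of $s$. If $Y=\emptyset$, then $s$ is false.

Otherwise, by induction, $Y$ consists of the profiles that vanish outside $A$, have size at most $h$, and satisfy certain lower bounds on the sums $y(B)$, $B\in\mathcal C$. Put $g(B)=\min_{y\in Y}y(B)$. Every $x\models s$ satisfies $x(B)\ge g(B)$ for all $B\in\mathcal C$.

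Conversely, let $x$ satisfy these inequalities, and take a minimal profile $y\le x$ that still does. Since $g(B)=g(B\cap A)$, minimality makes $y$ vanish outside $A$. So $y\in Y$ once we show $|y|\le h$.

Call $B$ *tight* if $y(B)=g(B)$. Every state $t$ lies in a tight set: by minimality if $y_t>0$, and because $\{t\}$ is tight if $y_t=0$. Take an irredundant cover $B_1,\dots,B_j$ of $T'$ by tight sets. Then
$$\textstyle\sum_i\mathbf 1_{B_i}=\mathbf 1+\mu\mathbf 1_E\quad\text{for some }\mu\ge0,\ E\in\mathcal C .$$
This is trivial for $j=1$, and for $j=2$ we take $E=B_1\cap B_2$. For $j\ge3$, each $B_i$ has a state belonging to no other set, so at most one state is covered more than once.

Choose $y^*\in Y$ with $y^*(E)=g(E)$. Then
$$|y|+\mu\,y(E)=\textstyle\sum_i g(B_i)\le\sum_i y^*(B_i)=|y^*|+\mu\,g(E)\le h+\mu\,y(E).$$
Hence $|y|\le h$. Finally, two atoms give nine non-empty cubes. ∎

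## 4 Social Conditions and Polyhedra

Let $P(s)\subseteq\mathbb R^T_{\ge0}$ be the set of real vectors that satisfy $s$ when all witnesses may be real. It is an upward closed polyhedron, so it is empty or full-dimensional.

Let $\mathcal N_d$ be the set of primitive integer vectors $w$ such that some inequality $w\cdot\xi\ge b$ defines a facet of $P(s)$, for some $s$ of depth at most $d$. The set $\mathcal N_0$ consists of the indicators of the non-empty cubes.

**Lemma 1.** *Every $w\in\mathcal N_d$ is non-negative, and is a 0/1 vector or has at least two zero entries. Moreover $\|w\|\le2^{k^{d+1}}$.*

*Proof.* Put $H_0=1$ and $H_{d+1}=(kH_d)^k$. We prove the statement by induction, with the bound $H_d$. This suffices, because $\log_2H_d\le2k^d\log_2k\le k^{d+1}$.

Let $s$ have depth at most $d+1$, with $P(s)\neq\emptyset$. Then $\xi\in P(s)$ if and only if some real $y\le\xi$ satisfies a finite system $a_j\cdot y\ge b_j$. Here each $a_j$ lies in $\mathcal N_d$ or is one of $-\mathbf 1$ and the $-e_t$.

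By Farkas' lemma, $P(s)$ is defined by the inequalities $(\sum_j\lambda_ja_j)\cdot\xi\ge\sum_j\lambda_jb_j$, where $\lambda$ ranges over the extreme rays of the cone
$$\{\lambda\ge0:\ \textstyle\sum_j\lambda_ja_j\ge0\}.$$
So every facet normal is a positive multiple of a non-zero $w=\sum_j\lambda_ja_j$ with $\lambda$ extreme.

Let $J$ be the support of $\lambda$ and $Z$ the zero set of $w$. By extremality, the equations $\sum_{j\in J}\lambda_ja_j(t)=0$, $t\in Z$, have rank $|J|-1$. Hence $|J|\le|Z|+1\le k$. By Cramer's rule we may take $\lambda$ integral with entries at most $(k-1)!\,H_d^{k-1}$. This gives $\|w\|\le H_{d+1}$.

Suppose now that $|Z|\le1$. If $|J|=1$, then $w$ is a multiple of a member of $\mathcal N_d$, and we are done.

Otherwise $Z=\{t\}$ and, say, $J=\{1,2\}$ with $a_1(t)>0>a_2(t)$. Then $a_1\in\mathcal N_d$ and $a_2\in\{-\mathbf 1,-e_t\}$. Since $\lambda_1a_1\ge w$ and $a_1(t)>0$, the vector $a_1$ has no zero entry. By induction $a_1=\mathbf 1$. As $w\ne0$, it follows that $w$ is a multiple of $\mathbf 1-e_t$. ∎

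In particular $\mathcal N_d$ is finite. The next lemma returns to integer profiles. Two profiles are *neighbours* if they differ by $e_t-e_{t'}$, that is, if one agent has changed state.

**Lemma 2.** *For every shape of depth at most $d$ there is a constant $C$ with the following property. For every SC $s$ of that shape and every $N$, there is a list of at most $C$ pairs $(w,b)$, with $w\in\mathcal N_d$ non-constant, such that: if $x,x'$ are neighbours of size $N$ with $x\models s$ and $x'\not\models s$, then $|w\cdot x-b|\le C$ for some listed pair.*

*Proof.* See Appendix A. ∎

Say that a finite set $\mathcal W$ of non-constant integer vectors *tracks $R$ at $\varepsilon$* if the following holds for some $C$. For every $N$ there is a list of at most $C$ pairs $(w,b)\in\mathcal W\times\mathbb R$ such that, whenever $R$ separates two $\varepsilon$-diverse neighbours of size $N$, each of them satisfies $|w\cdot x-b|\le C$ for some listed pair.

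**Lemma 3.** *Over any finite set of states, let $u$ be a wall of a linear property $R$. There is an $\varepsilon>0$ such that every set tracking $R$ at $\varepsilon$ meets $\operatorname{span}(u,\mathbf 1)$.*

*Proof.* Take $O$ as in Definition 4. After rescaling, $O$ contains an integer point $p$ with $u\cdot p=0$. As $p$ is positive, $u$ is non-constant. On $O$, the value of $R$ at sign zero differs from its value at some non-zero sign. Choose $t,t'$ so that $u_t-u_{t'}$ has that sign, and put $\varepsilon=(\min p)/(2|p|)$.

Suppose that $\mathcal W$ tracks $R$ at $\varepsilon$ and misses the span. Then some integer vector $z$ has $u\cdot z=|z|=0$ and $w\cdot z\ne0$ for all $w\in\mathcal W$.

For a small fixed $\eta>0$, all large $m$ and all integers $0\le i\le\eta m$, the neighbours
$$mp+iz\qquad\text{and}\qquad mp+iz+e_t-e_{t'}$$
are $\varepsilon$-diverse, have size $m|p|$ and lie in $mO$. So $R$ separates them. Each listed pair accounts for at most $2C+1$ values of $i$, which is a contradiction for large $m$. ∎

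**Proposition 1.** *Let $u$ be a wall of a linear property $R$. There is an $\varepsilon>0$ such that, if $R$ is expressible at depth $d$ on $\varepsilon$-diverse profiles, then $\mathcal N_d$ contains a positive multiple of $u^-$ or of $u^+$.*

*Proof.* Take $\varepsilon$ from Lemma 3. Only finitely many shapes have at most $c$ nodes, and a test separates two profiles only if one of its SCs does. By Lemma 2, the non-constant members of $\mathcal N_d$ therefore track $R$. One of them lies in $\operatorname{span}(u,\mathbf 1)$, and by Lemma 1 its smallest entry is 0. ∎

## 5 Translation of Votes into Social Conditions

We first build SCs that are sound for an inequality everywhere and complete for it near a chosen profile.

**Definition 5.** A rational vector $w\ge0$ is *realized at depth $d$* if there are a shape of depth at most $d$ and integers $K,q\ge1$ with the following property. For every integer $r\ge1$ and every profile $p\ge Kr\mathbf 1$, some SC $s$ of that shape satisfies:

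- **(R1)** $x\models s$ implies $w\cdot x\ge w\cdot p$;
- **(R2)** $p+z\models s$ for all $z\in q\mathbb Z^T$ with $\|z\|\le r$ and $w\cdot z\ge0$.

This notion is invariant under positive scaling of $w$. The indicator of a cube $A$ is realized at depth 0, by $[p(A),p(A)]\{A\}$.

**Lemma 4.** *Let $w$ be realized at depth $d$ and let $\varepsilon>0$. For all $N$ and $b$, the inequality $w\cdot x\ge b$ agrees on the $\varepsilon$-diverse profiles of size $N$ with a test of depth at most $d$. Its number of nodes is bounded independently of $N$ and $b$.*

*Proof.* If $N<K/\varepsilon$, there are boundedly many profiles. Each is singled out among those of size $N$ by a conjunction of simple SCs.

Otherwise put $r=\lfloor\varepsilon N/K\rfloor\ge\varepsilon N/(2K)$. Classify the $\varepsilon$-diverse profiles of size $N$ by the numbers $\lfloor x_t/r\rfloor$ and $x_t\bmod q$, for $t\in T$. There are at most $(q(2K/\varepsilon+1))^k$ classes.

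In each class that has members with $w\cdot x\ge b$, choose such a member $p$ with $w\cdot p$ least. Take the disjunction of the SCs that Definition 5 provides for these $p$. It accepts only profiles with $w\cdot x\ge b$ by (R1), and it accepts all the required ones by (R2). ∎

The next lemma generalizes Example 1. An upper bound on the size of the witness subtracts one from every weight.

**Lemma 5.** *Let $w_1,\dots,w_m$ be realized at depth $d$. Suppose there are states $t_1,\dots,t_m$, called private, with $w_i(t_i)=1$ and $w_i(t_j)=0$ for $i\ne j$. Suppose also that $W=\sum_iw_i$ has no entry strictly between 0 and 1. Then $w=\max(W-\mathbf 1,0)$ is realized at depth $d+1$.*

*Proof.* For each state $t$ with $W(t)=0$, add $e_t$ to the family, with private state $t$. We may thus assume $w=W-\mathbf 1$. Note that $w$ vanishes on $Z=\{t_1,\dots,t_m\}$.

Let $K_i,q_i$ be the constants for $w_i$, and let $L$ be an integer with $L\ge|w_i|$ for all $i$. Put $K=(L+1)(1+\max_iK_i)$. Let $q$ be the product of the $q_i$ and of a common denominator of the $w_i$.

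Given $r$ and $p\ge Kr\mathbf 1$, put $r'=(L+1)r$ and $p'=p-r'\mathbf 1_Z$. Then $p'\ge K_ir'\mathbf 1$, so there are SCs $s_i$ realizing $w_i$ at $(p',r')$. Define
$$s=[0,|p'|]\{T,s_1,\dots,s_m\}.$$

(R1). If $y$ is a witness of $s$ in $x$, then
$$w\cdot x\ge w\cdot y=\textstyle\sum_iw_i\cdot y-|y|\ge\sum_iw_i\cdot p'-|p'|=w\cdot p'=w\cdot p .$$

(R2). Given $z$, let $z'$ agree with $z$ outside $Z$, and put $z'(t_i)=-\sum_{t\notin Z}w_i(t)z_t$. Then $\|z'\|\le Lr$, and for every $i$ we have $w_i\cdot z'=0$ and $z'\in q_i\mathbb Z^T$. Hence $y=p'+z'$ satisfies every $s_i$.

Next, $|z'|=\sum_iw_i\cdot z'-w\cdot z'=-w\cdot z\le0$, so $|y|\le|p'|$. Finally, $y$ equals $p+z$ outside $Z$, while $y_t\le p_t-r\le p_t+z_t$ on $Z$. Thus $y$ is a witness in $p+z$. ∎

With three atoms there are enough private states to do arithmetic. Say that a rational $\rho>0$ *has level $d$* if $\rho e_t+e_{t'}$ is realized at depth $d$ for all distinct states $t,t'$. It then has every higher level, and by scaling $1/\rho$ has level $d$ too.

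**Lemma 6.** *Let $|V|\ge3$ and $j=k-5$.*

1. *The number 1 has level 1.*
2. *From numbers of level $d\ge1$, each of the following operations gives a number of level $d+1$: a sum of at most $j$ terms, a product or quotient of two, and subtracting 1 from a number greater than 1.*
3. *For every integer $X\ge2$, all integers in $[1,X]$ have level at most $36\log_k\log_2X+9$.*

*Proof.* (1) If $t,t'$ are adjacent, they form a cube. Otherwise, each is adjacent to at least three states, and at most two states are adjacent to both. So there are four distinct states, two adjacent to $t$ and two adjacent to $t'$. Apply Lemma 5 to the four resulting adjacent pairs, with these four states as private states. The result is $e_t+e_{t'}$.

(2) Take two lists $(\rho_i)$ and $(\tau_i)$ of numbers of level $d$, of total length at most $k-2$, each with sum greater than 1. Apply Lemma 5 to the vectors $\rho_ie_t+e_{v_i}$ and $\tau_ie_{t'}+e_{v'_i}$, with distinct private states $v_i,v'_i\notin\{t,t'\}$. This shows that
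$$\frac{\sum_i\rho_i-1}{\sum_i\tau_i-1}$$
has level $d+1$.

The lists $(\rho_1,\dots,\rho_i,1)$ and $(1,1)$, with $i\le j$, give sums. The lists $(\rho,1)$ and $(\tau,1)$ give quotients, and hence products. The lists $(\rho)$ and $(1,1)$ give $\rho-1$.

(3) By (1) and (2), all integers up to $j^2$ have level 3. Suppose that all integers up to $X\ge j^2$ have level $d$. We show that all integers up to $X^{j/2}$ have level $d+6$.

The first $j$ primes are at most $j^2$. Let $m_i$ be the largest power of the $i$-th prime not exceeding $X$. Then $m_i>\sqrt X$, so $M=m_1\cdots m_j>X^{j/2}$.

Let $1\le a\le M$. By the Chinese remainder theorem, there are integers $1\le a_i\le m_i$ and $0\le\nu<j$ such that
$$a/M=S-\nu,\qquad S=\textstyle\sum_ia_i/m_i .$$
The sum $S$ has level $d+2$. If $\nu>0$, then $a/M=\nu(S/\nu-1)$. In either case $a/M$ has level $d+5$. So does $1/M$, and therefore $a$ has level $d+6$.

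Since $j/2\ge k^{1/6}$ for $k\ge8$, repeating this step $i$ times shows that all integers up to $2^{k^{i/6}}$ have level $3+6i$. Take $i=\lceil6\log_k\log_2X\rceil$. ∎

**Proposition 2.** *Let $|V|\ge3$. Every $w\in\mathbb N^T$ with at least two zero entries is realized at depth at most $36\log_k\log_2(\|w\|+2)+11$.*

*Proof.* Let $w$ vanish at $v_1\neq v_2$. Split the other states into sets $S_1,S_2$ of size $k/2-1$, and put
$$w_i=e_{v_i}+\textstyle\sum_{t\in S_i}(w_t+1)e_t\qquad(i=1,2).$$
The support of $w_i$ has $k/2$ elements, so there is a bijection $\pi$ from it to its complement.

Lemma 5, applied to the vectors $(w_i(t)+1)e_t+e_{\pi(t)}$ with private states $\pi(t)$, yields $w_i$. Applied to $w_1,w_2$ with private states $v_1,v_2$, it yields $w$. The coefficients used are at most $\|w\|+2$, so Lemma 6 gives the bound. ∎

The dependence of these tests on $N$ is mild. The bounds constructed above are linear forms in $p$ and $r$. For rational $\varepsilon$ and $b$ affine in $N$ with rational coefficients, choosing each $p$ in Lemma 4 lexicographically least makes it Presburger-definable from $N$. The bounds are then eventually affine in $N$ on each residue class of some modulus.

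To separate consecutive depths we need one more fact.

**Lemma 7.** *Every member of $\mathcal N_d$ is realized at depth $d$.*

*Proof.* See Appendix A. ∎

## 6 Expressiveness Results

**Theorem 2.** *Let $|V|\ge3$. A linear property is expressible on diverse communities if and only if all its walls are tied. In that case one depth suffices for every $\varepsilon$. In particular, a proper vote is expressible on diverse communities if and only if it is tied.*

*Proof.* (⇒) Let $u$ be a wall. By Proposition 1 and Lemma 1, one of $u^-,u^+$ has two zero entries or takes only two values. Either way $u$ is tied, since $k\ge3$.

(⇐) We start with two observations.

(a) *If $u$ is tied, each sign condition on $u\cdot x$ is expressible, at a depth independent of $\varepsilon$.* This is trivial for constant $u$. Otherwise some $w\in\{u^-,u^+\}$ has two zero entries. For fixed $N$, each sign condition is a Boolean combination of inequalities $w\cdot x\ge b$. Apply Proposition 2 and Lemma 4.

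(b) *If $u'$ is non-constant, then for every $u$ some $u+\lambda u'$ with $\lambda$ rational is tied.* The piecewise linear function $\lambda\mapsto\min_t(u_t+\lambda u'_t)$ has different slopes at $-\infty$ and $+\infty$. At a breakpoint, the minimum is attained twice.

Write $R$ as a function of the signs of $u_1\cdot x,\dots,u_m\cdot x$, with the $u_i$ non-zero and pairwise non-proportional. Form a finite set $\mathcal U$ of non-zero tied integer vectors. It contains those $u_i$ that are walls and, for each $i\ne j$, one vector of $\operatorname{span}(u_i,u_j)$. Such a vector exists by (b), or because $u_i$ is constant.

Let $u'\in\mathcal U$ be non-constant. On the hyperplane $u'\cdot x=0$, observation (b) lets us replace each $u_i$ by a tied vector that takes the same values there. So $R\wedge(u'\cdot x=0)$ is expressible by (a). The hyperplane of a constant $u'$ contains no positive vector.

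A positive vector outside all the hyperplanes of $\mathcal U$ is orthogonal to at most one $u_i$, and that $u_i$ is not a wall. Hence $R$ is constant near it. Therefore $R$ is constant on each of the convex open regions into which $\mathcal U$ cuts the positive orthant. These regions are expressible by (a), and $R$ is a finite disjunction of the pieces obtained. ∎

For a tied proper vote $u$, let $D(u)$ be the least depth at which it is expressible on diverse communities.

**Theorem 3.** *Let $|V|\ge3$ and $k=2^{|V|}$. Every tied proper vote $u$ of height $H$ satisfies*
$$\log_k\log_2H-1\ \le\ D(u)\ \le\ 36\log_k\log_2(H+2)+11,$$
*the lower bound being void for $H=1$. Every integer $d\ge0$ equals $D(u)$ for some such $u$.*

*Proof.* Proposition 1 and Lemma 1 give $H\le2^{k^{D(u)+1}}$. Proposition 2 and Lemma 4, applied to the primitive multiple of $u^-$ or $u^+$, give the upper bound.

For the last claim we use votes $u=2w-\mathbf 1$. For $w=e_t$ we get $D(u)=0$.

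Next let $w=e_t+e_{t'}$ with $t,t'$ not adjacent. Then $D(u)\le1$ by Lemmas 4 and 6. Neither $\{t,t'\}$ nor its complement is a cube, as $k-2$ is not a power of two. So $D(u)=1$ by Proposition 1.

Now let $d\ge1$. If an integer $a\geq 1$ has level $d$, the vote with $w=ae_t+e_{t'}$ has height $a$ and depth at most $d$. By the lower bound, some positive integer does not have level $d$. Let $a$ be the least one. By Lemma 6, $a\ge2$ and $a=(a-1)+1$ has level $d+1$.

Choose $w=ae_t+e_{t'}$ that is not realized at depth $d$. By Lemma 7, $w\notin\mathcal N_d$. The primitive vector $a\mathbf 1-w$ has a single zero and is not a 0/1 vector, so by Lemma 1 it is not in $\mathcal N_d$ either. Proposition 1 gives $D(u)>d$, and Lemma 4 gives $D(u)\le d+1$. ∎

Consequently, over three atoms, no construction can replace SCs of depth $d+1$ by equivalent tests of depth $d$ whose length is bounded in terms of the shape. Over two atoms, Theorem 1 does exactly that.

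It remains to see what happens without diversity.

**Theorem 4.** *For any $V$, a proper vote $u$ is expressible on all profiles if and only if $u$ takes exactly two values and one of them is taken precisely on a cube. One simple SC or its negation then suffices. If $|V|\le2$, the same criterion characterizes expressibility on diverse communities.*

*Proof.* (⇐) If $A$ is the cube, then for fixed $N$ the vote is a lower or an upper bound on $x(A)$.

(⇒) Let $T'$ be a set of at most four states on which $u$ has both signs. By Theorem 1, on profiles supported in $T'$, each test is a Boolean combination of boundedly many inequalities $x(B)\ge g$ with $B\in\mathcal C$. So the non-constant vectors $\mathbf 1_B$ track the restricted vote. Lemma 3, applied over $T'$, gives:

(∗) On $T'$, the vector $u$ takes two values, and one of them is taken precisely on the intersection of $T'$ with a cube.

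If $|V|\le2$, take $T'=T$. This uses only diverse profiles, and finishes that case.

In general, apply (∗) to one positive state, one negative state and an arbitrary third. This shows that $u$ takes two values on $T$. Let $S$ be the set of positive states, and suppose that neither $S$ nor its complement is a cube.

The smallest cube containing $S$ contains adjacent states $t\in S$ and $v\notin S$. Say they differ in the atom $\mathsf a$. By minimality of that cube, some $t'\in S$ agrees with $v$ on $\mathsf a$. So every cube containing $t$ and $t'$ contains $v$.

If some $v'\notin S$ agreed with $t$ on $\mathsf a$, every cube containing $v$ and $v'$ would contain $t$. Then $\{t,t',v,v'\}$ would violate (∗). Hence $S$ contains all states satisfying a certain literal.

By symmetry, so does the complement of $S$. The two literals must be opposite, so $S$ is a cube. This is a contradiction. ∎

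## 7 Knowledge Representation with Nested Conditions

**Example 3 (Approval election).** Let the atoms be candidates, so that a state is an approval ballot. An agent wants to know whether $\mathsf a$ has at least as many approvals as every other candidate. Each comparison with a rival has weights $1,0,-1$, and the weight 1 occurs $2^{|V|-2}$ times.

With three or more candidates, the property is expressible on diverse communities by Theorem 2. With two candidates it is not, by Theorem 4. The third candidate helps by supplying the private states of Lemma 5.

**Example 4 (File sharing).** Let the atoms be $|V|\ge3$ files, and let the state of a peer be the set of files it shares. An agent wants to know whether the peers share at least $\theta$ files on average, for a rational $0<\theta<|V|$.

The largest weight occurs only at the state $V$, and the smallest only at $\emptyset$. So no depth of nesting expresses this property on diverse communities. For $|V|=3$ and $\theta=3/2$, we can take $p=\mathbf 1$ in Lemma 3, and the failure already occurs at $\varepsilon=1/16$.

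If one file is left out of the count, every weight is repeated and the property becomes expressible on diverse communities. More generally, for $|V|\ge3$ this holds for every linear property that ignores one atom.

## 8 Related Work

**Social Logic Programming.** Buccafurri and Caminiti (2008) introduce nested SCs and illustrate their use. They do not characterize the properties that nesting defines, and we know of no later characterization. Our results concern the truth of SCs in a social interpretation, so they do not depend on how social models are selected. Ferraris and Lifschitz (2005) eliminate weight constraints from ordinary logic programs, but their formulas grow with the number of literals counted.

**Generalized Quantifiers.** Barwise and Cooper (1981) show that "most $A$ are $B$" is not first-order definable from "more than half of all things". Kolaitis and Väänänen (1995) show that equicardinality is not definable from finitely many simple unary quantifiers. These are the closest predecessors of our lower bounds, and at depth 0 our argument is of the same kind. Those quantifiers count definable sets, whereas nested SCs choose arbitrary subgroups.

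At the other extreme, van Benthem and Icard (2023) show that set quantifiers together with comparisons of cardinalities give a logic close to Presburger arithmetic. SCs compare cardinalities only with given bounds. Theorem 2 identifies the linear properties that survive this restriction on diverse communities.

**Cooperative Games.** Regard states as players. The real witnesses of fixed size for an SC of depth 1 then form the core of a game. Whether its upward closure is defined by the coalition inequalities alone is the question of *largeness* of the core (Sharkey 1982; see also Estévez-Fernández 2011).

Biswas, Parthasarathy, Potters and Voorneveld (1999) prove that exact games with three or four players have large cores, and that this fails from five players on. The inductive step of Theorem 1 is an integer version of their positive result, and covers by tight coalitions are a standard tool in that literature. Theorems 2 and 3 describe what happens when the failure is iterated.

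**Arithmetic at Small Depth.** The use of Chinese remainders in Lemma 6 follows the idea of Beame, Cook and Hoover (1986) for shallow arithmetic circuits.

## 9 Conclusions and Future Work

We have characterized the weighted votes that cardinal social conditions of bounded length can decide, both on all communities and on diverse ones. Nesting helps exactly when there are at least three atoms and the community is diverse in the sense of Definition 2, as opposed to arbitrary. It then reaches precisely the tied votes, at a depth doubly logarithmic in their weights.

Three questions remain. Our tests are long, and we have not determined their optimal length in terms of $H$ and $\varepsilon$. We have not treated communities in which only some states are guaranteed to be common. Finally, the constant in front of $\log_k\log_2H$ in Theorem 3 is open.

## Appendix A

Both proofs use the linear system obtained by unfolding Definition 1. Its variables are $x$ and one witness vector for each node of $s$. Its matrix is integral and depends only on the shape, and the bounds occur only on the right-hand side. Projected to $x$, its integer solutions are the profiles satisfying $s$, and its real solutions form $P(s)$.

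**Proof of Lemma 2.** We use the following case of the proximity theorem of Cook, Gerards, Schrijver and Tardos (1986). Let an integer matrix have $\nu$ columns and all subdeterminants at most $\Delta$ in absolute value. If a system of inequalities with this matrix has an integer solution, then every real solution is within $\nu\Delta$ of an integer solution in the maximum norm.

We proceed by induction on the shape. If no profile satisfies $s$, there is nothing to prove. Otherwise, proximity and upward closure give an integer $c\ge1$, depending only on the shape, such that for every profile $x$,
$$x-c\mathbf 1\in P(s)\quad\Longrightarrow\quad x\models s .$$
Let $x,x'$ be as in the statement.

*Case 1: $P(s)$ has no facet $|\xi|\ge b$ with $b>N-kc$.* List the facet inequalities of $P(s)$ with non-constant normal. There are at most $|\mathcal N_d|$ of them. The vector $x'-c\mathbf 1$ lies outside $P(s)$ and has sum $N-kc$, so it violates a listed inequality $w\cdot\xi\ge b$. As $x\in P(s)$, we get
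$$b\le w\cdot x<b+(c+1)|w| .$$

*Case 2: $P(s)$ has such a facet.* Every witness $y$ of $s$ satisfies $s$ itself, so $|y|>N-kc$. List the pairs $(e_t,0)$. Add the inductive lists for every immediate subcondition $s_i$ and every size in $(N-kc,N]$.

If $x_t<kc$ for some $t$, the pair $(e_t,0)$ applies. Otherwise take a witness $y$ in $x$. Since $|x-y|<kc$, every entry of $y$ is positive, so the content of $s$ is $T$.

The vector $y'=y+x'-x$ is then a profile with $y'\le x'$ and $|y'|=|y|$. It is not a witness, so some $s_i$ has $y\models s_i$ and $y'\not\models s_i$. By induction, $|w\cdot y-b|$ is bounded for a listed pair. Moreover $|w\cdot x-w\cdot y|\le kc\|w\|$.

In both cases, the length of the list and the error are bounded in terms of the shape alone. ∎

**Proof of Lemma 7.** Let $w$ be a facet normal of $P(s)$, where $s$ has depth at most $d$ and content $A$. We may assume that $w$ is not the indicator of a cube. Then $s$ is not simple. Also $w$ vanishes outside $A$, because the other coordinates of $P(s)$ are constrained only by non-negativity.

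*Scaling.* Write $\mu s$ for $s$ with all bounds multiplied by $\mu$, so that $P(\mu s)=\mu P(s)$. Take a rational point in the relative interior of the facet, and replace $s$ by a suitable multiple. We obtain an integer point $x_0$ on the facet such that $x_0+z\in P(s)$ whenever $\|z\|\le1$ and $w\cdot z\ge0$.

Let $q$ be a positive common multiple of the non-zero subdeterminants of the system. If $z\in q\mathbb Z^T$, $\|z\|\le r$ and $w\cdot z\ge0$, then $qrx_0+z\in P(qr\,s)$. The real witness vectors for this point form a non-empty polytope whose right-hand sides are all divisible by $q$. Its vertices are therefore integral, and
$$qrx_0+z\models qr\,s. \tag{1}$$

*Shifting.* For a profile $f$, let $f_A$ be $f$ with the entries outside $A$ set to zero. Define $s^f$ recursively: add $f(A)$ to both bounds of $s$, and replace each $s_i$ by $s_i^{f_A}$. If $s$ is not simple, also add the subconditions $[f_t,f_t]\{\{t\}\}$ for $t\in A$. The depth is unchanged, and the shape does not depend on $f$.

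By induction, for every $x\ge f$,
$$x\models s^f\iff x-f\models s. \tag{2}$$
This is immediate for simple $s$. Otherwise the added subconditions force every witness $y$ of $s^f$ to satisfy $y\ge f_A$, and $y\mapsto y-f_A$ matches the witnesses on the two sides.

*Realization.* Put $K=q\|x_0\|$. Given $p\ge Kr\mathbf 1$, let $f=p-qrx_0\ge0$ and take the SC $(qr\,s)^f$. Property (R2) follows from (1) and (2).

For (R1), let $y$ be a witness of this SC in any profile $x$. Then $y\ge f_A$ and $y-f_A\models qr\,s$. Hence
$$w\cdot x\ge w\cdot y\ge w\cdot f_A+qr\,w\cdot x_0=w\cdot p. \qquad∎$$

## List of Symbols and Abbreviations

| Symbol | Meaning |
|---|---|
| SOLP, SC | Social Logic Programming, social condition |
| $V$, $T$, $k$ | the atoms, the states, the number of states |
| $N$ | the number of other agents |
| $u^-$, $u^+$ | the weights measured from their minimum and from their maximum |
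| $H(u)$ | the height of the vote $u$ |
| $D(u)$ | the least depth expressing $u$ on diverse communities |
| $P(s)$ | the real relaxation of the SC $s$ |
| $\mathcal N_d$ | the primitive facet normals of SCs of depth at most $d$ |
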